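# A Sharp Dimension Threshold for Confidence Intervals in Gaussian Vector Autoregression without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Most confidence intervals for the transition matrix of a high-dimensional vector autoregression (VAR) rest on sparsity. We determine how large the dimension $p$ can be, relative to the sample size $n$, when no sparsity is assumed. We consider stationary Gaussian VAR(1) models with $p\asymp n$ in which the canonical correlations between consecutive observations are at most $\rho<1$. Over the well-conditioned models of this class, uniformly valid intervals of length $n^{-1/2}$ exist if $\lim p/n<1-\rho^2$. If $\lim p/n>1-\rho^2$, every estimator is polynomially slower in the worst case. The threshold comes from an effective dimension $d$, the largest eigenvalue of the Gram matrix of the powers of the standardized transition matrix. A data-driven generalized least squares estimator gives asymptotically exact intervals whenever $d/n$ stays below one. If only the equation of interest is assumed to have one lag, then $d=n$ is the exact local threshold at every VAR in the class.

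*Keywords:* Effective dimension, Granger causality, High-dimensional time series, Minimax lower bound, Phase transition

## 1 Introduction

An entry of the transition matrix of a VAR measures how much one series helps to predict another, given all the remaining series. Intervals for these entries are the basic tool for studying Granger causality. In applications, the number of series is often comparable to the number of observations.

Most of the literature handles this by assuming sparsity. Basu and Michailidis (2015) obtained error bounds for the Lasso. Zheng and Raskutti (2019), Krampe et al. (2021) and Deshpande et al. (2023) built tests and intervals from de-biased estimators. Zhu and Liu (2020) showed that each equation can be treated as a separate regression, with one design computation shared by all equations. They require the rows of the transition matrix and of the stationary precision matrix to have $o(\sqrt n/\log p)$ nonzero entries. Such conditions are hard to check, so it is natural to ask when they can be dropped.

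For regression with independent observations the answer is known. With Gaussian data, least squares gives root-$n$ intervals when $p/n$ stays below one. Lu (2026) found the exact, slower, minimax rate when $p/n$ exceeds one. For time series, Lahiry and Tieplova (2026) treat dense regression on an exogenous design with known autoregressive dynamics, which excludes the feedback present in a VAR.

The closest work is Mikusheva and Sølvsten (2023). They show that feedback can make least squares inconsistent when $p\asymp n$, and they remove the bias with a weighting that solves a trace equation. Their theorems concern feedback lasting finitely many periods, and they note that rapidly decaying feedback can also be handled. For one-period feedback, they prove that the equation is solvable under sufficient conditions such as $p<n/5$. These results do not identify the dimension at which inference in a VAR ceases to be possible.

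We identify this dimension for stationary Gaussian VAR(1) models with $p\asymp n$ and canonical correlations at most $\rho<1$. There are three contributions.

First, we introduce an explicit effective dimension $d$, with $p\le d\le p/(1-\rho^2)$. When $d/n$ stays below one, we construct asymptotically exact root-$n$ intervals for every entry. They use no sparsity, no bound on the condition number of the covariance, and no knowledge of $\rho$ or $d$. One Toeplitz matrix serves all $p$ equations.

Second, we show that $d=n$ is the exact threshold for equation-by-equation inference, in which only the equation of interest is assumed to have one lag. This holds locally at every VAR in the class, including those with non-normal transition matrices.

Third, we show that at the transition matrix $\rho I$ the threshold remains exact even if the whole system is known to be a VAR(1). Hence the sharp boundary for the VAR(1) class is
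$$p/n=1-\rho^2 .$$
For $\rho=0.9$, root-$n$ inference without further structure ends at $p=0.19n$, long before least squares ceases to exist.

The trace condition behind our estimator is due to Mikusheva and Sølvsten (2023). What is new is a solution that exists up to the optimal threshold, together with the matching lower bounds. The proofs use the spectral inclusion theorem of Bandeira et al. (2023), a Fock space factorization in the spirit of Lehner (1999), and Stein identities as in Nourdin and Peccati (2009) and Bellec and Zhang (2021). As in Cai and Guo (2017) and Lu (2026), the lower bounds mix over hidden directions. Lu also uses spiked precision matrices and an extrapolation argument. We control our mixtures with the exponential weights of Combes and Thomas (1973).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $s_{\min}$ for the least singular value, and $e_j$ for a coordinate vector. A sequence $b=(b_h)$ is identified with $b(z)=\sum_hb_hz^h$, and $\|b\|_1=\sum_h|b_h|$. For a matrix series, $F^*(z)=F(1/z)^\top$. The $n\times n$ matrix $S_h$ has ones at the positions $(t,t+h)$ and zeros elsewhere. We put
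$$T(b)=\sum_hb_hS_h,\qquad \tau_h(W)=\frac1n\sum_tW_{t,t+h},\qquad L=\lceil\log^2n\rceil .$$
The letters $c,C$ denote positive constants independent of $n$, and $\tilde O$ hides powers of $\log n$.

Section 2 defines the effective dimension and the intervals. Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. All proofs are in the supplementary material.

## 2 Methods

We observe $\mathbf y_0,\dots,\mathbf y_n$ from the stationary process
$$\mathbf y_t=A\mathbf y_{t-1}+\mathbf e_t,\qquad \mathbf e_t\ \text{i.i.d.}\ \mathcal N_p(0,\Sigma_e),\quad \Sigma_e\succ0. \tag{1}$$
Both $A=(a_{ij})$ and $\Sigma_e$ are unknown. Let $\Gamma_h=E\mathbf y_{t+h}\mathbf y_t^\top$, $\Sigma=\Gamma_0$ and $\varsigma_{ij}^2=(\Sigma_e)_{ii}(\Sigma^{-1})_{jj}$. For fixed $p$, $\varsigma_{ij}^2$ is the asymptotic variance of least squares. With $\mathbf X=(\mathbf y_0,\dots,\mathbf y_{n-1})^\top$ and $Y_i=(y_{i1},\dots,y_{in})^\top$, the $i$th equation reads $Y_i=\mathbf Xa_i+\varepsilon_i$.

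### 2.1 Effective dimension

The singular values of $\bar A=\Sigma^{-1/2}A\Sigma^{1/2}$ are the canonical correlations between $\mathbf y_{t-1}$ and $\mathbf y_t$. Let $\mathbb G=\big(\operatorname{tr}\{\bar A^h(\bar A^k)^\top\}\big)_{h,k\ge0}$. The *effective dimension* is its largest eigenvalue,
$$d=\max_{\sum_{h\ge0}\chi_h^2=1}\Big\|\sum_{h\ge0}\chi_h\bar A^h\Big\|_F^2. \tag{2}$$
It is the largest total variance of the time-$t$ forecast of $\sum_h\chi_h\Sigma^{-1/2}\mathbf y_{t+h}$. It does not change under invertible linear transformations of the series.

### 2.2 Calibrated generalized least squares

Let $B=T(b)$ be a Toeplitz matrix, not necessarily symmetric. Let the columns of $\mathbf X_\perp$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf X$. Define
$$W_B=\mathbf X_\perp(\mathbf X_\perp^\top B\mathbf X_\perp)^{-1}\mathbf X_\perp^\top,\qquad \omega_j=\sqrt n\,(I-BW_B)^\top\mathbf X(\mathbf X^\top\mathbf X)^{-1}e_j,\qquad \hat a_{ij}=\frac{\omega_j^\top Y_i}{\sqrt n}. \tag{3}$$
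For invertible $B$, this is generalized least squares with working covariance $B$. Its bias is driven by the subdiagonal averages $\tau_{-h}(W_B)$, $h\ge1$, so we choose $B$ to make them vanish.

Let $\phi$ be a sequence with $\phi_0=1$ and $\phi_h=0$ for $h<0$. We say that $B$ is *calibrated to $\phi$* if
$$b_h=0\ \ (|h|>L),\qquad \|b\|_1\le\log n,\qquad \|W_B\|\le\log n,\qquad \sup_{h\in\mathbb Z}|\tau_h(W_B)-\phi_h|\le n^{-3/4}. \tag{4}$$
Whether such a $B$ exists depends on $\phi$. Algorithm 1 finds a suitable $\phi$ by tying it to $b_+(z)=\sum_{h\ge0}b_hz^h$.

Feedback also adds a term to the variance. For $1\le h,l\le L$, put
$$g_h=n^{-1/2}\omega_j^\top S_hW_BY_i,\qquad \mathcal Q_{hl}=n^{-1}\operatorname{tr}(S_hW_BS_lW_B).$$
Our variance estimator is
$$\hat v_{ij}=\|\omega_j\|^2\,Y_i^\top W_BY_i/n+g^\top\mathcal Q(\mathcal Q^2+n^{-1/2}I)^{-1}g. \tag{5}$$

> **Algorithm 1.** Confidence intervals by calibrated generalized least squares.
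>
> **Input:** $\mathbf y_0,\dots,\mathbf y_n$ and a level $1-\alpha$.
>
> 1. Consider all $B=T(b)$ such that $b_0\ge1/\log n$, the power series $\phi=b_0/b_+$ satisfies $\|\phi\|_1\le\log n$, and $B$ is calibrated to $\phi$.
> 2. Let $\hat B=T(\hat b)$ be one with the smallest $b_0$. If there is none, return the real line.
> 3. For each $(i,j)$, compute (3) and (5) with $B=\hat B$.
>
> **Return:** $\hat a_{ij}\pm z_{1-\alpha/2}(|\hat v_{ij}|/n)^{1/2}$, where $z_{1-\alpha/2}$ is the standard normal quantile.

Steps 1 and 2 involve $2L+1$ unknowns and depend only on $\mathbf X$. They are done once for all $p^2$ entries.

## 3 Theoretical results

The model may change with $n$. The constants $\rho,c_0\in(0,1)$ are fixed.

**Assumption 1.** Model (1) holds with $\|\bar A\|\le\rho$.

**Assumption 2.** $c_0\le p/n\le1/c_0$.

### 3.1 Asymptotic distribution below the threshold

Let $f(z)=\sum_{h\in\mathbb Z}\Sigma^{-1/2}\Gamma_h\Sigma^{-1/2}z^h$ be the standardized spectral density.

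**Proposition 1.** *Under Assumption 1, the following hold.*

*(a) $p\le d\le p/(1-\rho^2)$, and the second eigenvalue of $\mathbb G$ is at most $\rho^2d$.*

*(b) The top eigenvector $\psi$ can be normalized by $\psi_0=1$. There are $\bar\rho\in(\rho,1)$ and $C$, depending only on $\rho$, such that $\psi$ and $1/\psi$ are analytic and bounded by $C$ on $|z|\le\bar\rho^{-2}$.*

*(c) $\operatorname{tr}\{\psi(\bar A)^\top f(z)\psi(\bar A)\}=\operatorname{tr}\{\psi(\bar A)f(z)\psi(\bar A)^\top\}=d\,\psi(z)\psi(1/z)$.*

Identity (c) drives both directions of the threshold. From now on $\bar\rho$ is fixed, close enough to one in terms of $\rho$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $d\le(1-c_0)n$. Then the output of Algorithm 1 satisfies*
$$\sqrt{n/|\hat v_{ij}|}\,(\hat a_{ij}-a_{ij})\xrightarrow{d}\mathcal N(0,1),\qquad P\big(c\le\hat v_{ij}/\varsigma_{ij}^2\le C\big)\to1, \tag{6}$$
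*uniformly over these models and over $(i,j)$. Moreover, $n(1-\hat b_0)/d\to1$ in probability.*

**Remark 1.** The lower bound on $p/n$ can always be arranged by appending simulated white noise series. Appending $m$ of them increases $d$ by at most $m$.

Equation-by-equation inference does not rely on the specification of the other equations. To describe it, fix a VAR (1), called the center. Let $\mathcal N_{i,r}$ be the set of centered stationary Gaussian processes that satisfy two conditions:

- $y_{it}=a_i^\top\mathbf y_{t-1}+e_{it}$ for some vector $a_i$, with $e_{it}$ independent of $\{\mathbf y_s:s<t\}$;
- $\|\Sigma^{-1/2}(\Gamma_h-A^h\Sigma)\Sigma^{-1/2}\|\le r\bar\rho^{\,h}$ for all $h\ge0$.

Here $A,\Sigma,d,\psi,\varsigma_{ij}$ refer to the center, while $a_i$ and $\Gamma_h$ refer to the actual process.

**Theorem 2.** *Suppose that the center satisfies Assumptions 1 and 2 and $d\le(1-c_0)n$. There is $r=r(\rho,c_0)>0$ such that the following holds uniformly over $\mathcal N_{i,r}$. With probability tending to one, a matrix calibrated to $1/\psi$ exists, and any measurable choice of such a matrix yields (6).*

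### 3.2 Impossibility above the threshold

We call a sequence of classes $\mathcal P$ *$\delta$-hard* for $a_{ij}$ if both of the following hold.

- Every estimator $\tilde a$ satisfies $\liminf_n\sup_{\mathcal P}P(|\tilde a-a_{ij}|\ge\varsigma_{ij}n^{-1/2+\delta})\ge1/2$.
- Every interval with asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P$, satisfies $\liminf_n\sup_{\mathcal P}P(\text{length}\ge\varsigma_{ij}n^{-1/2+\delta})\ge1-2\alpha$.

**Theorem 3.** *Suppose that the center satisfies Assumptions 1 and 2 and $d\ge(1+c_0)n$. For every $r>0$ there is $\delta=\delta(\rho,c_0,r)>0$ such that $\mathcal N_{i,r}$ is $\delta$-hard for $a_{ij}$, for every $(i,j)$.*

Theorems 2 and 3 locate the threshold at $d=n$ for every center. The alternatives in Theorem 3 have further lags in the other equations. The next theorem stays inside model (1).

**Theorem 4.** *Let the center have $A=\rho I$. Suppose that Assumption 2 holds and $p\ge(1+c_0)(1-\rho^2)n$. For every $r>0$ there is $\delta>0$ such that the set of VAR(1) processes in $\mathcal N_{i,r}$ is $\delta$-hard for $a_{ij}$, for every $(i,j)$.*

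**Corollary 1.** *Let $p/n\to\gamma\in(0,\infty)$. Consider all models (1) with $\|\bar A\|\le\rho$ and $I/2\preceq\Sigma\preceq2I$.*

*(a) If $\gamma<1-\rho^2$, Algorithm 1 has uniform asymptotic coverage $1-\alpha$ and length $O_p(n^{-1/2})$.*

*(b) If $\gamma>1-\rho^2$, there is $\delta>0$ such that every estimator of $a_{ij}$ errs by at least $n^{-1/2+\delta}$, with probability at least $1/2-o(1)$, at some model in the class.*

Part (a) follows from Theorem 1 and Proposition 1(a). For (b), apply Theorem 4 at $A=\rho'I$ and $\Sigma=I$, with $0<\rho'<\rho$, $\gamma>1-\rho'^2$ and $r$ small.

## 4 Examples

**Opposite signs.** If $A=\lambda I$, then $d=p/(1-\lambda^2)$. If $\bar A$ is symmetric, with half of its eigenvalues equal to $\lambda$ and half equal to $-\lambda$, then $d=p/(1-\lambda^4)$. Thus equally persistent systems can have different thresholds.

**Acyclic networks.** Let $\bar A$ be $\lambda I$ plus a nonzero nilpotent matrix, with $\lambda\ne0$. Take $\chi(z)\propto1/(1-\lambda z)$ in (2). The matrix $\chi(\bar A)$ is not normal, so Schur's inequality gives $d>p/(1-\lambda^2)$. Hence the eigenvalues of $A$ do not determine $d$.

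**Crowded frequencies.** A forecast has less variance than its target. Therefore
$$d\le\max_{|z|=1}\operatorname{tr}f(z)=\max_{|z|=1}\sum_{j=1}^p\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}, \tag{7}$$
where $\lambda_j$ are the eigenvalues of $A$. In particular, $d=p$ for nilpotent $A$. Conversely, $d=p$ forces $\psi=1$, so that $\operatorname{tr}A^h=0$ for all $h\ge1$ and $A$ is nilpotent.

The bound (7) can be arbitrarily loose. Let $\bar A$ be symmetric with eigenvalues $1-2^{-l}$ of multiplicity $m2^{-l}$, for $l=0,\dots,J$. The right side of (7) is at least $(J+1)m$. On the other hand, $d$ is the top eigenvalue of a nonnegative matrix with entries at most $m2^{-|l-l'|/2}$, so $d\le6m$. Thus Theorem 1 can apply when the right side of (7) exceeds $n$ by any fixed factor.

## 5 Conclusion

For Gaussian VAR(1) models with $p\asymp n$ and canonical correlations at most $\rho<1$, root-$n$ inference without sparsity has the sharp boundary $p/n=1-\rho^2$. For equation-by-equation inference near a given model, the boundary is $d=n$.

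Several questions remain. In the fully specified model (1), we prove local sharpness only at positive multiples of the identity. At other centers, the restrictions on the other equations might extend the feasible range. We do not treat $d/n\to1$, the efficient variance, the optimal exponent $\delta$, higher lag orders or non-Gaussian errors. Finally, Algorithm 1 contains a nonconvex search in $O(\log^2n)$ variables. We give no running time guarantee for it and report no numerical experiments.

---

# Supplementary Material

## A Proofs of the theoretical results

All statements are equivariant, so we replace $\mathbf y_t$ by $\Sigma^{-1/2}\mathbf y_t$. The center then has $\Sigma=I$, $A=\bar A$ and $\Sigma_e=I-AA^\top$. The equation of interest becomes
$$u^\top\mathbf y_t=a^\top\mathbf y_{t-1}+\varepsilon_t,\qquad u^\top\Sigma_eu=1,$$
and $a_{ij}/\varsigma_{ij}=\ell^\top a$ for a unit vector $\ell$. On the unit circle,
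$$f(z)=(I-zA)^{-1}(I-AA^\top)(I-A^\top/z)^{-1}\succeq\frac{1-\rho}{1+\rho}I. \tag{8}$$
We argue along arbitrary sequences of models, which gives uniformity.

### A.1 Preliminaries

**Proof of Proposition 1.** The matrix $\mathbb G$ is positive semidefinite, with $\mathbb G_{00}=p$ and $\operatorname{tr}\mathbb G\le p/(1-\rho^2)$. If $\chi(z)=z\tilde\chi(z)$, then $\|\chi(A)\|_F\le\rho\|\tilde\chi(A)\|_F$. The Courant–Fischer theorem now gives (a).

Let $\psi$ be a unit top eigenvector, so that $d\psi_h=\operatorname{tr}\{A^h\psi(A)^\top\}$. Cauchy–Schwarz gives $|\psi_h|\le\rho^h\sqrt{p/d}\le\rho^h$. For $h\ge0$, the coefficients of $z^h$ and $z^{-h}$ in either trace in (c) equal
$$\operatorname{tr}\{A^h\psi(A)\psi(A)^\top\}=d\sum_l\psi_l\psi_{l+h}.$$
This proves (c). With (8), it gives $|\psi|^2\ge(1-\rho)/(1+\rho)$ on the circle.

Suppose $\psi(\lambda)=0$ with $|\lambda|<1$. Write $\psi=\beta\tilde\psi$, where $\beta(z)=(z-\lambda)/(1-\bar\lambda z)$. Then $\tilde\psi$ has unit norm. Von Neumann's inequality gives $\|\beta(A)\|\le\max_{|z|\le\rho}|\beta(z)|<1$. Hence $\|\tilde\psi(A)\|_F^2>d$. This is impossible, because $\mathbb G$ has the same norm over complex vectors.

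The lower bound on $|\psi|$ therefore holds on the closed disc. Since $|\psi_h|\le\rho^h$, half of it persists on a larger disc that depends only on $\rho$. Dividing by $\psi_0$ proves (b). ∎

We use the following form of Theorem 2.1 of Bandeira et al. (2023). Let $\mathcal X=A_0+\sum_ig_iA_i$ be a self-adjoint $m\times m$ matrix, with $g_i$ independent standard normal. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ bound the norm of the covariance matrix of the entries of $\mathcal X$. Let $(s_i)$ be a free semicircular family. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal X$ is within $C\{(v\sigma)^{1/2}(\log m)^{3/4}+vt\}$ of the spectrum of $A_0\otimes1+\sum_iA_i\otimes s_i$.

**Lemma 1.** *Let $\Xi$ be a centered real symmetric Gaussian $m\times m$ matrix with $\sigma\le C$ and $v\log^{3/2}m\to0$. Put $\mathcal S(K)=E\,\Xi K\Xi$ for deterministic $K$. Let $\|M\|\le C$. Suppose that*
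$$\mathcal S(M^\top K_1M)\preceq\theta K_1,\qquad \mathcal S(MK_2M^\top)\preceq\theta K_2 \tag{9}$$
*for a constant $\theta<1$ and matrices $cI\preceq K_1,K_2\preceq CI$. Then $s_{\min}\{I+M\mathcal S(M)+M\Xi\}\ge c'$ with probability at least $1-e^{-c'/v^2}$.*

**Proof.** Write $\Xi=\sum g_iA_i$. Realize $s_i=l_i+l_i^*$ by creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. Put $\mathcal L=\sum A_i\otimes l_i$. Then $\mathcal L^*K\mathcal L=\mathcal S(K)$, and the free version of our matrix is
$$(I+M\mathcal L^*)(I+M\mathcal L).$$
By (9), $\|(M\mathcal L)^k\|$ and $\|(M^\top\mathcal L)^k\|$ are at most $C\theta^{k/2}$. The second bound also controls the powers of $M\mathcal L^*=(\mathcal LM^\top)^*$. Both factors therefore have bounded inverses. Apply the quoted theorem to the self-adjoint dilation, with $t=c/v$. ∎

### A.2 Proofs of the results in Section 3.1

Let the true law lie in $\mathcal N_{i,r}$ with $r$ small. This includes the center. Then $\|\Gamma_h\|\le C\bar\rho^{|h|}$, the spectral density is bounded below, and $p\le d\le(1-c_0)n$. Also $\operatorname{Var}\varepsilon_t\asymp1$, and we rescale it to one. Put $\kappa=d/n$ and $\mathsf X=\mathbf X/\sqrt n$.

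With probability $1-e^{-cn}$, all singular values of $\mathsf X$ lie in $[c,C]$. The upper bound is the usual net argument. For the lower bound, $P(\|\mathsf Xx\|\le\eta)\le(C\eta)^n$ for each unit $x$. A net of mesh $\eta/C$ has at most $(C/\eta)^p$ points, so a small constant $\eta$ suffices.

Write
$$\Xi=\begin{pmatrix}0&\mathsf X\\ \mathsf X^\top&0\end{pmatrix},\qquad H_B=\begin{pmatrix}B&\mathsf X\\ \mathsf X^\top&0\end{pmatrix},\qquad G=H_B^{-1}=\begin{pmatrix}W&U\\V&-R\end{pmatrix}.$$
With $\mathsf X^+=(\mathsf X^\top\mathsf X)^{-1}\mathsf X^\top$, the blocks are
$$W=W_B,\quad V=\mathsf X^+(I-BW),\quad U=(I-WB)\mathsf X^{+\top},\quad R=VB\mathsf X^{+\top}. \tag{10}$$
The weight vector is $\omega=V^\top\ell$. We have $\sqrt n\,\ell^\top(\hat a-a)=\omega^\top\varepsilon$, $W\mathsf X=0$ and $\mathsf X^\top W=0$.

The diagonal blocks of $\mathcal S(K)$ are $\mathcal S_1(K_{22})$ and $\mathcal S_2(K_{11})$, where
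$$\mathcal S_1(R)=\sum_hn^{-1}\operatorname{tr}(R\Gamma_h)S_h,\qquad \mathcal S_2(W)=\sum_h\tau_h(W)\Gamma_h^\top. \tag{11}$$
The upper right block is $n^{-1}\sum_hS_hK_{21}^\top\Gamma_h^\top=O(\|K\|/n)$. The lower left block has the same order.

*Cutoff convention.* Suppose that $s_{\min}(H_B)\ge s_0\ge\log^{-4}n$, $\|\mathsf X\|\le C$ and $\|\varepsilon\|\le2\sqrt n$ hold outside an event of probability $e^{-\sqrt n}$. We then insert in every expectation a Lipschitz cutoff. It equals one when these bounds hold, and zero when one of them fails by a factor of two. The resulting errors, including those from differentiating the cutoff, are $O(n^Ce^{-\sqrt n})$ and are omitted.

On the support of the cutoff, $n^{-1}\operatorname{tr}(KG)$ with $\|K\|\le1$ is $Cs_0^{-2}n^{-1/2}$-Lipschitz in $\mathsf X$. By Lipschitz extension and Gaussian concentration, it has sub-Gaussian fluctuations of scale $Cs_0^{-2}/n$. With (11), this gives
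$$E\|\mathcal S(G)-\mathcal S(EG)\|\le Cs_0^{-2}/n. \tag{12}$$

For a one-sided sequence $\phi$, define
$$R_\phi=\Big(\sum_{h\ge0}\phi_h\Gamma_h^\top\Big)^{-1},\qquad b_h^\phi=(1/\phi)_h-n^{-1}\operatorname{tr}(R_\phi\Gamma_h),\quad h\in\mathbb Z. \tag{13}$$

**Lemma 2 (existence).** *Let $\phi=1/\psi$. Let $b^\circ$ be $b^\phi$ truncated to $|h|\le L$, and let $B^\circ=T(b^\circ)$. Then $s_{\min}(H_{B^\circ})\ge c$ with probability $1-e^{-cn}$, and*
$$\sup_hE|\tau_h(W_{B^\circ})-\phi_h|^2\le Cn^{-2},\qquad \sup_h|\tau_h(W_{B^\circ})-\phi_h|=O_p(\log n/n).$$

**Proof.** *Step 1.* We verify (9) for $M=\operatorname{diag}\{T(\phi),-R_\phi\}$. First suppose that the true law is the center, so that $R_\phi=\psi(A)^\top$. Let $\mathcal T=T(\psi\psi^*)$, whose eigenvalues lie in $[c,C]$. Proposition 1(c) gives
$$\mathcal S_1(R_\phi^\top R_\phi)=\mathcal S_1(R_\phi R_\phi^\top)=\kappa\mathcal T.$$
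The matrix $\mathcal T$ differs from each of $T(\psi)^\top T(\psi)$ and $T(\psi)T(\psi)^\top$ by $O(1)$ in nuclear norm. Also $T(\phi)=T(\psi)^{-1}$. Hence $\mathcal S_2$ maps both $T(\phi)^\top\mathcal TT(\phi)$ and $T(\phi)\mathcal TT(\phi)^\top$ to $I+O(1/n)$.

Put $\theta_0=\sqrt{1-c_0}$. Since $\kappa\le\theta_0^2$, (9) holds with $K_1=K_2=\operatorname{diag}(\theta_0\mathcal T,I)$ and $\theta=\theta_0+O(1/n)$. Moving within $\mathcal N_{i,r}$ changes $R_\phi$, $\mathcal S_1$ and $\mathcal S_2$ by $O(r)$. So (9) persists for small $r$.

*Step 2.* For $0\le s\le1$, let $H_s=M^{-1}+s\mathcal S(M)+\sqrt s\,\Xi$ and $G_s=H_s^{-1}$. Lemma 1 applies to $\sqrt s\,\Xi$ with $v^2=C/n$. It gives $\|G_s\|\le C$ with probability $1-e^{-cn}$, for each $s$. Gaussian integration by parts gives
$$\frac{d}{ds}EG_s=E\{G_s\,\mathcal S(G_s-M)\,G_s\}.$$
The bound (12) holds for $G_s$ as well, so this derivative has norm at most $C\|EG_s-M\|+C/n$. Since $G_0=M$, Gronwall's inequality gives $\|EG_1-M\|\le C/n$.

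By (11) and (13), $\|H_1-H_{B^\circ}\|\le C/n$. Finally, $\tau_h\{T(\phi)\}=\phi_h+O(1/n)$, and $\tau_h(W)$ concentrates at scale $1/n$. ∎

**Lemma 3 (identification).** *With probability tending to one, the following holds simultaneously for all $\phi$ with $\|\phi\|_1,\|1/\phi\|_1\le\log^2n$. If $T(b)$ is calibrated to $\phi$, then $R_\phi$ exists and $\sup_h|b_h-b_h^\phi|=\tilde O(n^{-3/4})$.*

**Proof.** Put $s_0=\log^{-4}n$. By (4) and (10), a calibrated $B$ has $s_{\min}(H_B)\ge4s_0$. Take an $\ell_1$-net of mesh $1/n$ for the sequences $b$ allowed in (4). It has $\exp\{O(\log^3n)\}$ points.

Call a net point regular if the median of $s_{\min}(H_B)$ is at least $2s_0$. By Gaussian concentration and a union bound, two facts hold with probability tending to one:

- every net point with $s_{\min}(H_B)\ge3s_0$ is regular;
- every regular point has $\sup_h|\tau_h(W)-\tau_h(EW)|=\tilde O(1/n)$.

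We may thus replace $B$ by a regular net point, at a cost of $\tilde O(1/n)$.

For such a point, take expectations in $H_BG=I$. Use $E\,\Xi G=-E\,\mathcal S(G)G$ and (12). With $\bar W=EW$ and $\bar R=ER$, we obtain
$$\{B+\mathcal S_1(\bar R)\}\bar W=I+\tilde O(1/n),\qquad \mathcal S_2(\bar W)\bar R=I+\tilde O(1/n).$$
By calibration, $\tau_h(\bar W)=\phi_h+\tilde O(n^{-3/4})$. The second equation then shows that $R_\phi$ exists and $\bar R=R_\phi+\tilde O(n^{-3/4})$.

Put $q_h=n^{-1}\operatorname{tr}(R_\phi\Gamma_h)$. Apply $\tau_h$ to the first equation, using
$$|\tau_h(S_l\bar W)-\tau_{h-l}(\bar W)|\le|l|\,\|\bar W\|/n.$$
All coefficients of $(b+q)\phi-1$ are then $\tilde O(n^{-3/4})$. Multiplying by $1/\phi$ completes the proof. ∎

**Proof of Theorems 1 and 2.** Step 1 compares the selected matrix $\hat B$ with $B^\circ$. Steps 2 and 3 treat $B=B^\circ$, and Step 4 returns to $\hat B$.

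*Step 1.* We claim that, with probability tending to one,
$$\|\hat B-B^\circ\|=\tilde O(n^{-3/4}). \tag{14}$$
For Theorem 2, existence of $\hat B$ follows from Lemma 2, and (14) from Lemma 3.

For Theorem 1 the true law is the center. By (13), for any $\chi$ such that $\chi$ and $1/\chi$ are summable power series,
$$b_h^{1/\chi}=\chi_h-n^{-1}\operatorname{tr}\{\chi(A)^\top\Gamma_h\}. \tag{15}$$
For $h\ge0$ this equals $\chi_h-(\mathbb G\chi)_h/n$. Thus $b^\circ_h=(1-\kappa)\psi_h$ for $0\le h\le L$. By Lemma 2, $B^\circ$ is feasible in Algorithm 1, so $1-\hat b_0\ge\kappa$.

Put $\hat\psi=\hat b_+/\hat b_0$. Lemma 3 and (15) give
$$\|\{\mathbb G/n-(1-\hat b_0)I\}\hat\psi\|=\tilde O(n^{-3/4}),$$
because the coordinates beyond $L$ decay geometrically. The top eigenvalue of $\mathbb G/n$ is $\kappa$, and its spectral gap is at least $(1-\rho^2)c_0$. Also $\hat\psi_0=\psi_0=1$. Therefore $1-\hat b_0-\kappa$ and $\|\hat\psi-\psi\|$ are both $\tilde O(n^{-3/4})$. Lemma 3 and the linearity of (15) give (14). This also proves the last claim of Theorem 1.

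*Step 2.* The vector $\varepsilon$ is standard normal. Gaussian regression gives
$$\mathbf X=\mathbf X^0+\sum_{h\ge1}S_h^\top\varepsilon\,\alpha_h^\top,\qquad \alpha_h=E\mathbf y_{t+h-1}\varepsilon_t,\qquad\|\alpha_h\|\le C\bar\rho^{\,h},$$
with $\mathbf X^0$ independent of $\varepsilon$. All derivatives below are in $\varepsilon$. For a vector field $\mathsf u$ and a function $\mathsf h$, Stein's formulas state
$$E(\varepsilon^\top\mathsf u\,\mathsf h)=E(\mathsf h\operatorname{div}\mathsf u+\mathsf u^\top\nabla\mathsf h),\qquad E(\varepsilon^\top\mathsf u-\operatorname{div}\mathsf u)^2\le E\|\mathsf u\|^2+E\|\nabla\mathsf u\|_F^2. \tag{16}$$
We write $O_2$ for bounds in $L^2$.

We have $dV=-V\,d\mathsf X\,V+R\,d\mathsf X^\top W$ and $dW=-W\,d\mathsf X\,V-U\,d\mathsf X^\top W$. Put $\gamma_h=\ell^\top R\alpha_h$ and $\mathsf C=\sum_{h\ge1}\gamma_hS_h$. Then
$$\sqrt n\,\nabla\omega=W^\top\mathsf C^\top-\sum_hV^\top\alpha_h\,\omega^\top S_h^\top. \tag{17}$$
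The last sum has bounded nuclear norm. By Lemma 2,
$$\operatorname{div}\omega=\sqrt n\sum_h\gamma_h\tau_{-h}(W)+O(n^{-1/2})=O_2(n^{-1/2}).$$
By (16), $F:=\omega^\top\varepsilon=O_2(1)$. Since $\ell$ was arbitrary, also $\alpha_h^\top V\varepsilon=O_2(\bar\rho^{\,h})$.

We apply (16) to three more fields.

(i) For $\mathsf u=W\varepsilon/n$,
$$n\nabla\mathsf u=W-n^{-1/2}\sum_h\{(\alpha_h^\top V\varepsilon)WS_h^\top+U\alpha_h\varepsilon^\top W^\top S_h^\top\}.$$
Hence $\varepsilon^\top W\varepsilon/n=\tau_0(W)+O_2(n^{-1/2})=1+O_2(n^{-1/2})$.

(ii) For $\mathsf u=n^{-1/2}W^\top S_h^\top\omega$ with $h\ge1$, up to a term of bounded nuclear norm,
$$n\nabla\mathsf u=W^\top S_h^\top W^\top\mathsf C^\top-\sum_l(\alpha_l^\top U^\top S_h^\top\omega)W^\top S_l^\top.$$
The trace of the sum is $O_2(1)$ by Lemma 2. Hence $g_h=\sum_l\mathcal Q_{hl}\gamma_l+O_2(n^{-1/2})$.

(iii) For $\mathsf u=n^{-1/2}S_h^\top\omega$ with $h\ge1$, the divergence is $\sum_l\gamma_l\tau_{-h-l}(W)+O(1/n)$. Hence $n^{-1/2}\omega^\top S_h\varepsilon=O_2(n^{-1/2})$.

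*Step 3.* By (17),
$$\omega^\top\nabla F=\|\omega\|^2+\sum_h\gamma_hg_h+O_2(n^{-1/2}).$$
On the support of the cutoff, the main term is a bounded $C$-Lipschitz function of $(\mathsf X,\varepsilon/\sqrt n)$. It therefore equals $v_n+O_2(n^{-1/2})$ for a bounded deterministic $v_n$. Taking $\mathsf h=F$ in (16) gives $EF^2=v_n+o(1)$.

To bound $v_n$ below, let $F_1=\varepsilon^\top\mathsf X\ell$. This is a martingale sum, so $EF_1^2\le C$. Its gradient is $\mathsf X\ell+n^{-1/2}\sum_h(\alpha_h^\top\ell)S_h\varepsilon$, and $\omega^\top\mathsf X\ell=1$. By (16) and (iii), $EFF_1\to1$. Thus $v_n\ge c$.

Let $\varphi(s)=Ee^{\mathrm isF}$. By (16), $\varphi'(s)=-sv_n\varphi(s)+o(1)$, uniformly on compact sets. Hence $F/\sqrt{v_n}\to\mathcal N(0,1)$ in distribution.

*Step 4.* By (14), replacing $B^\circ$ by $\hat B$ changes $G$ by $\tilde O(n^{-3/4})$. It changes $F$ by $\tilde O(n^{-1/4})$. It changes $\|\omega\|^2$, $\varepsilon^\top W\varepsilon/n$, $g$ and $\mathcal Q$ by $\tilde O(n^{-3/4})$.

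Let $\gamma=(\gamma_h)_{h\le L}$. By (ii), $g=\mathcal Q\gamma+\mathsf e$ with $\|\mathsf e\|=\tilde O_p(n^{-1/2})$. Since $\mathcal Q$ is symmetric,
$$|g^\top\mathcal Q(\mathcal Q^2+n^{-1/2}I)^{-1}g-\gamma^\top g|\le n^{-1/4}\|\gamma\|^2+3\|\gamma\|\|\mathsf e\|+n^{1/4}\|\mathsf e\|^2=o_p(1).$$
With (i), the estimator (5) equals $v_n+o_p(1)$. This proves (6). ∎

### A.3 Proofs of the results in Section 3.2

Put $N=n+L$. A *symbol* is a matrix Laurent series in $z$ with real coefficients. It acts on $N$-periodic series as a block circulant matrix, with $z$ the lag operator. We write $\mathbb P_F$ for the centered Gaussian law of a periodic series $Z$ with covariance $F$. The sum $\sum_z$ and the average $\langle\cdot\rangle$ run over the $N$th roots of unity.

We use a standard consequence of Pinsker's inequality. Suppose two centered Gaussian laws have covariance eigenvalues in $[c,C]$. Then their total variation distance is at most $C$ times the Frobenius distance between the covariances.

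#### A hidden chain

Let $k\le C\log N$ and $p'\le CN$. Under a reference law $\mu$, let $v_1,\dots,v_k$ be independent $\mathcal N_{p'}(0,I/N)$ vectors. Let $T_1,T_2$ be $p\times p'$ symbols bounded by $C$, and form
$$\mathcal U_v=[\,U_0,\ T_1v_1,\ T_2v_1,\ \dots,\ T_1v_k,\ T_2v_k,\ U_{k+1}\,].$$
The deterministic symbols $U_0,U_{k+1}$ have at most two columns each. At every point of the circle, these *visible* columns are orthonormal and orthogonal to the ranges of $T_1$ and $T_2$. The other columns are *hidden* and form the matrix $\mathcal H_v$. Subscripts $\mathrm V$ and $\mathrm H$ denote the corresponding blocks. The columns are grouped into levels $0,\dots,k+1$.

Put $Q_v=\mathcal U_v^*\mathcal U_v$, $\bar Q=E_\mu Q_v$ and $\Delta_v=Q_v-\bar Q$. Then $\bar Q$ is block diagonal by levels, and $\Delta_v$ is supported on the hidden block. For a small deterministic symbol $D=D^*$, define
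$$P=-(I+D\bar Q)^{-1}D,\qquad F_v^+=(I+\mathcal U_vP\,\mathcal U_v^*)^{-1}.$$
Define $F_v^-$ in the same way, with $U_{k+1}$ replaced by $-U_{k+1}$. We have
$$I+PQ_v=(I+D\bar Q)^{-1}(I-D\Delta_v),\qquad F_v^+=I+\mathcal U_vD_v\,\mathcal U_v^*,\qquad D_v=(I-D\Delta_v)^{-1}D. \tag{18}$$
Given positive weights $w_0,\dots,w_{k+1}$, a tilde means that the block at levels $(j,l)$ is multiplied by $w_j/w_l$.

**Lemma 4.** *Let $\|D\|\le\epsilon_0$ on the circle, where $\epsilon_0$ is small in terms of the bounds on $T_1$, $T_2$ and $p'/N$. Let $\|\tilde D\|\le C$, and fix $\theta<1$. For each of $K=\tilde D_{\mathrm{HH}}$ and $K=(\tilde D_{\mathrm{HH}})^*$, suppose there is a matrix $cI\preceq R\preceq CI$ with*
$$E_{v'}\big\langle\|\mathcal H_{v'}K\mathcal H_v^*\|_F^2\big\rangle\le\theta\sum_jv_j^\top Rv_j\quad\text{for all }v, \tag{19}$$
*where the $v'_j$ are independent $\mathcal N(0,R/N)$. Then there is a prior $\pi$ with $E_\mu(d\pi/d\mu)^2\le e^{C\log^3N}$ and*
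$$\mathrm{TV}\Big(\int\mathbb P_{F_v^+}\,d\pi,\ \int\mathbb P_{F_v^-}\,d\pi\Big)\le C\sqrt N\,w_{k+1}/w_0+o(1).$$

**Proof.** *Step 1: the prior.* For every constant $C_1$ there is a constant $\lambda>0$ such that
$$E_\mu\,1\{\max_z\|\Delta_v\|\le C_1\}\exp\Big(\lambda\sum_z\|\Delta_v\|_F^2\Big)\le e^{C\log^3N}. \tag{20}$$
To see this, fix $z$ and a Hermitian $S$ with $\|S\|\le C_1$. Then $N\operatorname{tr}(S\Delta_v)$ is a centered quadratic form in the standard normal vector $x=\sqrt N v$. Its matrix has norm $O(1)$ and squared Frobenius norm $O(N\|S\|_F^2)$. For small $\lambda$, this gives
$$E\exp\{2\lambda N\operatorname{tr}(S\Delta_v)\}\le\exp(\lambda N\|S\|_F^2).$$
Now use $\|\Delta\|_F^2=2\operatorname{tr}(S\Delta)-\|S\|_F^2+\|S-\Delta\|_F^2$. Sum over an $N^{-1/2}$-net of such $S$, which has $e^{Ck^2\log N}$ points. Jensen's inequality over $z$ then gives (20).

Let $\Omega=\{\max_z\|\Delta_v\|\le1\}$ and define
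$$\frac{d\pi}{d\mu}\propto1_\Omega\prod_z\big\{\det(I-D\Delta_v)\,e^{\operatorname{tr}D\Delta_v}\big\}^{-1/2}.$$
The logarithm of the product is at most $\epsilon_0^2\sum_z\|\Delta_v\|_F^2$ in absolute value. The Hanson–Wright inequality gives $\mu(\Omega)\to1$. Also $E_\mu\sum_z\|\Delta_v\|_F^2\le Ck^2$. By Jensen's inequality, the normalizing constant is at least $e^{-Ck^2}$. The bound on $d\pi/d\mu$ follows from (20).

*Step 2: the hidden data.* Split $Z$ into $\mathsf y=[U_0,U_{k+1}]^*Z$ and its orthogonal projection $Z_\perp$ off the visible columns. The law of $Z_\perp$ is the same under both mixtures. Let $\mathsf L_v$ be its likelihood ratio, given $v$, relative to $\mathbb P_I$. Put $O=\mathcal H_v^*\mathcal H_{v'}$. For $v,v'\in\Omega$,
$$E_{\mathbb P_I}\mathsf L_v\mathsf L_{v'}=\prod_z\det\{I-(D_v)_{\mathrm{HH}}O(D_{v'})_{\mathrm{HH}}O^*\}^{-1/2}\le\exp\Big(C\epsilon_0^2\sum_z\|O\|_F^2\Big).$$
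The matrix $O$ is a block of the centered Gram matrix built from $(v,v')$. By Cauchy–Schwarz and (20) with $2k$ vectors, the mixture likelihood ratio has second moment at most $e^{C\log^3N}$. Hence every $Z_\perp$-event of $\mathbb P_I$-probability at most $e^{-cN/k}$ has mixture probability $o(1)$.

*Step 3: the conditional law.* Write $\mathcal H_v^*Z=\mathsf Zx$. The matrix $\mathsf Z$ is a linear function of $Z_\perp$ and consists of $k$ identical diagonal blocks. Let $\Xi=\begin{pmatrix}0&\mathsf Z\\ \mathsf Z^\top&0\end{pmatrix}$, and define $\mathcal S,\mathcal S_1,\mathcal S_2$ from $\Xi$ under $\mathbb P_I$. Under this law, $\|E\Xi^2\|\le C$, and the covariance of the entries of $\Xi$ has norm at most $Ck/N$. Also $\|\mathsf Z\|\le C$ with probability $1-e^{-N}$. Direct calculation gives
$$\mathcal S_1(I_k\otimes R)=E_{v'}\mathcal H_{v'}^*\mathcal H_{v'},\qquad x^\top\mathcal S_2(K)x=\sum_z\operatorname{tr}(K\mathcal H_v^*\mathcal H_v). \tag{21}$$

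By (18), the determinant in the prior cancels the determinant in the likelihood. So under the plus mixture, given $Z_\perp$, the vector $(\mathsf y,x)$ has the law $\mathcal N(0,\mathcal K^{-1})$ conditioned on $\Omega$, where
$$\mathcal K=\operatorname{diag}\{I,\ I+\mathcal S_2(D_{\mathrm{HH}})\}+\operatorname{diag}(I,\mathsf Z)^\top P\operatorname{diag}(I,\mathsf Z).$$
When $\|\mathsf Z\|\le C$, we have $\|\mathcal K-I\|\le C\epsilon_0$. Under $\mathcal N(0,\mathcal K^{-1})$, the mean of $Q_v$ is then within $C\epsilon_0$ of $\bar Q$. Its entries fluctuate by $\tilde O(N^{-1/2})$, uniformly in $z$. Conditioning on $\Omega$ therefore changes this law by $o(1)$.

The minus mixture reverses the sign of level $k+1$ of $\mathsf y$. The two conditional laws of $\mathsf y$ are thus at distance at most
$$C\|(\mathcal K^{-1})_{0,k+1}\|_F+o(1)\le C\sqrt N\,(w_{k+1}/w_0)\,\|\tilde{\mathcal K}^{-1}\|+o(1).$$

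*Step 4: bounding $\tilde{\mathcal K}^{-1}$.* The weights commute with $\mathsf Z$ and $\bar Q$. Suppose $\tilde{\mathcal K}(\mathsf y,x)=(r_1,r_2)$, and put $\xi=\tilde P(\mathsf y,\mathsf Zx)$. Then
$$\mathsf y+\xi_{\mathrm V}=r_1,\qquad \mathsf Z^\top\xi_{\mathrm H}+\{I+\mathcal S_2(\tilde D_{\mathrm{HH}})\}x=r_2,\qquad \xi=-\tilde D\,(r_1,\ \mathsf Zx+\bar Q_{\mathrm{HH}}\xi_{\mathrm H}).$$
With $M=\operatorname{diag}(\tilde D_{\mathrm{HH}},I)$, these equations give
$$\{I+M\mathcal S(M)+M\Xi\}(\xi_{\mathrm H},x)=(-\tilde D_{\mathrm{HV}}r_1,\ r_2).$$
By (19) and (21), condition (9) holds. For each of its two inequalities, take the corresponding $R$ and use
$$\operatorname{diag}\{\theta^{-1/2}\mathcal S_1(I_k\otimes R)+\eta I,\ I_k\otimes R\}$$
with a small constant $\eta$. The contraction factor is $\sqrt\theta+C\eta<1$.

Lemma 1 bounds $(\xi_{\mathrm H},x)$, and hence $\mathsf y$, by $C\|(r_1,r_2)\|$. This holds outside an event of $\mathbb P_I$-probability $e^{-cN/k}$. Step 2 completes the proof. ∎

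The bound on $d\pi/d\mu$ has a consequence that we use repeatedly. Events of $\mu$-probability at most $e^{-\log^4N}$ are negligible under $\pi$. So, with $\pi$-probability tending to one, any polynomial number of linear forms and centered quadratic forms in the $v_j$, with coefficients of bounded norm, are all $\tilde O(N^{-1/2})$. We call such $v$ *typical*.

#### Reduction to two mixtures

Let $\mathbb A=\{\bar\rho\le|z|\le1/\bar\rho\}$. By Cauchy's estimate, a spectral density that is analytic and within $r$ of $f$ on $\mathbb A$ satisfies the second condition defining $\mathcal N_{i,r}$. For such a density, the covariances of $(\mathbf y_0,\dots,\mathbf y_n)$ in the stationary and the $N$-periodic model differ by $O(n^C\bar\rho^{\,L})$. The two laws are therefore at distance $o(1)$.

Fix a small $r$ and a unit vector $b\perp u,\ell$. Suppose we construct, for typical $v$, two processes in $\mathcal N_{i,r}$ whose mixtures are at distance $o(1)$. Suppose their coefficient vectors $a_v^\pm$ satisfy
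$$\ell^\top a_v^\pm=a_\star+\tilde O(n^{-1/2}),\qquad b^\top a_v^\pm=b_\star\pm\lambda_0+\tilde O(n^{-1/2}),\qquad|\lambda_0|\ge n^{-1/2+2\delta}, \tag{22}$$
with $a_\star,b_\star,\lambda_0$ deterministic.

Apply the map $\mathbf y_t\mapsto(I+rb\ell^\top)\mathbf y_t$. It preserves the response $u^\top\mathbf y_t$, sends $\mathcal N_{i,r}$ into $\mathcal N_{i,Cr}$, and sends VAR(1) processes to VAR(1) processes. The new target is $\ell^\top a_v^\pm-rb^\top a_v^\pm$. Its values under the two mixtures are separated by at least $r|\lambda_0|$.

Le Cam's two-point argument then gives the bound for estimators. Under either mixture, a valid interval must meet both sets of target values with probability at least $1-2\alpha-o(1)$. This gives the bound for lengths. Since $r$ is arbitrary, it remains only to construct such mixtures.

**Proof of Theorem 3.** Put $\kappa=d/N\in[1+c_0/2,C]$ and $\phi=1/\psi$.

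*Step 1: construction.* Write $\Sigma_e=C_eC_e^\top$ with $C_e^\top u=e_1$. Let $\Lambda(z)=(I-zA)^{-1}C_e$, so that $f=\Lambda\Lambda^*$. We construct $\mathbf y=\Lambda Z$. Then $Z_{1t}=u^\top\mathbf y_t-a^\top\mathbf y_{t-1}$, where $a=A^\top u$.

Choose $b$ orthogonal to $u$, $\ell$ and $A^hC_ee_1$ for $0\le h\le L$. Put $t_0=(I-e_1e_1^\top)\Lambda^*b$. On $\mathbb A$, it differs from $\Lambda^*b$ by less than any power of $1/n$. By (8) and the choice of $\bar\rho$, the real part of $t_0^*t_0$ is bounded below on a fixed neighborhood of $\mathbb A$. Define
$$U_0=t_0/(t_0^*t_0)^{1/2},\quad U_{k+1}=e_1,\quad\Pi=I-U_0U_0^*-e_1e_1^\top,\quad T_1=\Pi\Lambda^*,\quad T_2=\Pi\Lambda^*\psi(A)^\top.$$

Let $\epsilon>0$ be a small constant and $s_0=\phi t_0$. For $j=1,\dots,k$, define recursively
$$t_j=T_2v_j,\qquad\chi_j=-\epsilon^2\kappa\phi^2\,E_\mu(s_{j-1}^*t_{j-1}),\qquad s_j=T_1v_j+\chi_jt_j.$$
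The $\chi_j$ are deterministic scalar symbols. By induction, they are $O(\epsilon^2)$ on $\mathbb A$.

Put $\lambda_j=N^{-1/3}(\epsilon\kappa)^{k-j}$ and
$$\mathcal E=-\epsilon\phi^*\sum_{j=0}^{k-1}s_jt_{j+1}^*,\qquad\mathsf c=z^{-1}\lambda_k(1+\psi\chi_k)t_k.$$
Let $D$ be the array of coefficients in the expansion
$$\mathcal U_vD\,\mathcal U_v^*=\mathcal E+\mathcal E^*+\mathsf ce_1^\top+e_1\mathsf c^*.$$
It links only adjacent levels, and $\|D\|\le C\epsilon$ on $\mathbb A$.

*Step 2: the mixtures are close.* Take $w_j=(\epsilon\kappa^{3/4})^j$ for $j\le k$, and $w_{k+1}=N^{-1/3}w_k$. Then $\tilde D$ is bounded. Up to $O(\epsilon^2)$ in norm, $\tilde D_{\mathrm{HH}}$ equals the symbol $K$ defined by
$$\mathcal H_{v'}K\mathcal H_v^*=-\kappa^{-3/4}\phi^*\sum_{j=1}^{k-1}(T_1v_j')(T_2v_{j+1})^*.$$

For $K$, use $R=\psi(A)\psi(A)^\top$. Proposition 1(c) gives $E\|T_1v_j'\|^2\le\kappa|\psi|^2$. Since $\langle f\rangle=I+o(1)$, we also have $\langle\|T_2v_j\|^2\rangle\le\{1+o(1)\}v_j^\top Rv_j$.

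For $K^*$, use $R=I$. Then $E\|T_2v_j'\|^2\le\kappa|\psi|^2$ and $\langle\|T_1v_j\|^2\rangle\le\{1+o(1)\}\|v_j\|^2$.

In both cases $|\phi|^2$ cancels $|\psi|^2$. So (19) holds with $\theta=\kappa^{-1/2}+O(\epsilon^2)+o(1)<1$.

Let $k$ be the least integer with $w_{k+1}\le1/(\sqrt N\log N)$. Then $k\asymp\log N$, and Lemma 4 shows that the mixtures are at distance $o(1)$. Moreover, for some $\delta>0$,
$$\lambda_0=\kappa^{k/4}w_{k+1}\ge n^{-1/2+2\delta}.$$

*Step 3: the equation of interest.* Let $v$ be typical and put
$$\beta=\lambda_0b+\sum_{j=1}^k\lambda_j\psi(A)^\top v_j.$$
In this step, $\approx$ means equality up to $O(N^{-2/3})$, uniformly on $\mathbb A$. Uniformity follows by applying typicality on a fine grid. We have $\|\beta\|\le CN^{-1/3}$ and $\Lambda^*\beta\approx\sum_{j=0}^k\lambda_jt_j$.

By Proposition 1(c), $E_\mu t_j^*t_j=\kappa\psi\psi^*+O(1/N)$ for $j\ge1$. Replacing $Q_v$ by $\bar Q$ gives
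$$\mathcal E\Lambda^*\beta\approx-\psi\sum_{j=0}^{k-1}\lambda_js_j,\qquad\mathcal E^*\Lambda^*\beta\approx\psi\sum_{j=1}^k\lambda_j\chi_jt_j.$$
By (18), $D_v=D+\tilde O(N^{-1/2})$. Therefore $F_v^+e_1\approx e_1+\mathsf c$ and
$$F_v^+\Lambda^*\beta\approx z\mathsf c+\sum_{j=1}^{k-1}\lambda_j(T_2-\psi T_1)v_j.$$
Removing $\Pi$ from the last sum costs $\tilde O(N^{-5/6})$. It follows that
$$F_v^+(e_1-z^{-1}\Lambda^*\beta)\approx e_1+\sum_{j=1}^{k-1}\lambda_jC_e^\top(zI-A^\top)^{-1}\{\psi(z)I-\psi(A^\top)\}v_j. \tag{23}$$
The right side is analytic in the disc, so it has no negative powers of $z$.

Let $\mathcal G=I-ze_1\beta^\top\Lambda$. Both $\mathcal G$ and $\mathcal G^{-1}$ are causal. Let $\varrho$ be the part of the first row of $\mathcal GF_v^+\mathcal G^*$ that carries strictly positive powers of $z$. Taking this part is a bounded operation in the supremum norm on $\mathbb A$. So (23) gives $\varrho\approx0$. Replace $F_v^+$ by
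$$F_v^+-\mathcal G^{-1}(e_1\varrho+\varrho^*e_1^\top)(\mathcal G^*)^{-1}.$$
The change has rank at most two at each $z$. It therefore costs $O(N^{-1/6})$ in total variation.

In the stationary process with the corrected density, the variable
$$(\mathcal GZ)_{1t}=u^\top\mathbf y_t-(a+\beta)^\top\mathbf y_{t-1}$$
is uncorrelated with the past of $\mathcal GZ$. It is thus independent of the past of $\mathbf y$. The spectral density of $\mathbf y$ is within $C\epsilon$ of $f$ on $\mathbb A$. So the process lies in $\mathcal N_{i,r}$ for small $\epsilon$, with $a_v^+=a+\beta$.

Negating all the $\lambda_j$ gives the same conclusion for $F_v^-$, with $a_v^-=a-\beta$. Finally, $b^\top\beta=\lambda_0+\tilde O(N^{-5/6})$ and $\ell^\top\beta=\tilde O(N^{-5/6})$. This is (22). ∎

**Proof of Theorem 4.** We use the matrix Fejér–Riesz theorem in the following form. If the inverse spectral density of a Gaussian process is a positive definite Laurent polynomial of degree one, then the process is a stable VAR(1). Its transition matrix is $\Gamma_1\Gamma_0^{-1}$. The chain must now respect this constraint exactly.

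*Step 1: a curve of $2\times2$ symbols.* Let
$$m(z)=(1-\rho z)(1-\rho/z),\quad\zeta=\frac{\rho-z}{1-\rho z},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad J_\zeta=\begin{pmatrix}0&-1/\zeta\\ \zeta&0\end{pmatrix}.$$
Then $m$, $m\zeta$ and $m/\zeta$ are Laurent polynomials of degree one, and $J^2=J_\zeta^2=-I$. Define
$$\mathsf q_t(z)=e^{tJ}(\cos t\,I-\rho\sin t\,J_\zeta),\qquad\text{so that}\qquad\mathsf q_t^{-1}=\frac{(\cos t\,I+\rho\sin t\,J_\zeta)e^{-tJ}}{\cos^2t+\rho^2\sin^2t}.$$
Thus $\mathsf q_0=I$, and $m\,\mathsf q_t^{-1}$ has degree one.

For real $t$ and $|z|=1$,
$$\mathsf q_t\mathsf q_t^*=\mathsf q_t^*\mathsf q_t=(\cos^2t+\rho^2\sin^2t)I,\qquad\mathsf q_t+\mathsf q_t^*=2(\cos^2t+\rho\sin^2t\operatorname{Re}\zeta)I.$$
Since $\langle\zeta\rangle=\rho+o(1)$, we obtain
$$\langle(\mathsf q_t-I)(\mathsf q_t-I)^*\rangle=\langle(\mathsf q_t-I)^*(\mathsf q_t-I)\rangle=(1-\rho^2)\sin^2t\;I+o(1). \tag{24}$$

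Next, $\zeta/m=-z/(1-\rho z)^2$. The coefficients of $z^0$ and $z^1$ in $\mathsf q_t/m$ are therefore
$$\Gamma_0=\frac{\cos t}{1-\rho^2}\,e^{tJ},\qquad\Gamma_1=\rho\Gamma_0+\rho\sin t\;e^{tJ}e_2e_1^\top.$$
Consequently,
$$(\Gamma_1\Gamma_0^{-1})_{12}=-\rho(1-\rho^2)\sin^3t/\cos t. \tag{25}$$
So the curve reaches a pole of the formal transition matrix while (24) never exceeds $1-\rho^2+o(1)$.

For a small constant $\eta$, put $t(\xi)=-\eta\log\{1-(1-e^{-\pi/\eta})\xi\}$. This map is injective on the closed unit disc. There it satisfies $t(0)=0$, $|\operatorname{Im}t|\le\eta\pi/2$ and $-\eta\log2\le\operatorname{Re}t\le\pi$. Hence $\mathsf q_{t(\xi)}$ and its inverse are analytic and bounded on the disc.

The function (25), evaluated at $t(\xi)$, has exactly one pole in the closed disc. It is simple and lies at $1/\vartheta$, where $\vartheta=1+e^{-\pi/(2\eta)}$. Its Taylor coefficients $\mathsf a_k$ thus satisfy $|\mathsf a_k|\ge c\vartheta^k$ for large $k$.

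*Step 2: the chain.* We use levels $0,\dots,k$, that is, Lemma 4 with $k-1$ hidden vectors. Take constant orthonormal columns $U_0=[u/\|u\|,u']$ and $U_k=[b',b]$, with $b,b'\perp\ell$. Let $p'=2(p-4)$. Let $T_1$ and $T_2$ embed the two halves of $v_j$ isometrically into the complement of these columns, multiplied by $\{N/(p-4)\}^{1/2}$. Then $\bar Q=I$, and $\mathcal U_v$ does not depend on $z$.

Write $\mathsf q_{t(\xi)}^{-1}=I+\sum_{j\ge1}\xi^j\mathcal P_j(z)$. Let $\mathsf N$ be the upper shift on the $k+1$ levels. Put
$$P_\epsilon=\sum_{j\ge1}\epsilon^j\mathsf N^j\otimes\mathcal P_j,\qquad P=P_\epsilon+P_\epsilon^*,\qquad D=(I+P)^{-1}-I.$$
Then $\|D\|\le C\epsilon$ on $\mathbb A$, uniformly in $k$. The inverse of $(1-\rho^2)F_v^\pm/m$ has degree one. So this is the spectral density of a VAR(1), which lies in $\mathcal N_{i,r}$ for small $\epsilon$.

With $w_j=\epsilon^j$, we have $\tilde P=P_1+P_{\epsilon^2}^*$. Hence
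$$\tilde D=\mathsf q_{t(\mathsf N)}-I+O(\epsilon^2).$$
Consider the block row and the block column formed by $N^{-1/2}\{\mathsf q_{t(\xi)}(z)-I\}$ as $z$ runs over the roots of unity. By (24), their squared norms are at most $1-\rho^2+O(\eta)+o(1)$ for $|\xi|\le1$. Von Neumann's inequality for matrix-valued functions gives the same bounds at $\xi=\mathsf N$. Thus (19) holds with $R=I$ and
$$\theta=\frac N{p-4}\{1-\rho^2+O(\eta)+O(\epsilon^2)+o(1)\}<1,$$
on choosing first $\eta$ and then $\epsilon$ small. By Lemma 4, the mixtures are at distance at most $C\sqrt N\epsilon^k+o(1)$.

*Step 3: separation.* Let $A_\epsilon=\Gamma_1\Gamma_0^{-1}$ be computed from $(I+P)^{-1}/m$. Let $\lambda(\epsilon)$ be its entry in the first row and last column. This function is analytic and bounded on a complex disc $|\epsilon|\le\epsilon_2<1$, uniformly in $k$.

The function $g(\epsilon)=\epsilon^{-k}\lambda(\epsilon)$ is the same entry computed from $(I+\tilde P)^{-1}/m$. It therefore extends analytically to zero, with $g(0)=\mathsf a_k$. The maximum principle gives $|g|\le C\epsilon_2^{-k}$ on the disc.

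Put $\nu=1-\vartheta^{-1/4}$, and define $\iota>0$ by $(4/\nu)^\iota=\vartheta^{1/4}$. Choose $\epsilon_1\le\epsilon_2/2$ small enough for Step 2 and such that $(\epsilon_1/\epsilon_2)^\iota\le\epsilon_2$. On $[0,\epsilon_1]$, $g$ is then within $C$ of its Taylor polynomial of degree $\lceil\iota k\rceil$.

By the extremal property of Chebyshev polynomials, the modulus of this polynomial at zero is at most $(4/\nu)^{\lceil\iota k\rceil}$ times its maximum on $[(1-\nu)\epsilon_1,\epsilon_1]$. For large $k$, some $\epsilon$ in this interval therefore satisfies $|g(\epsilon)|\ge c\vartheta^{3k/4}$. For this $\epsilon$,
$$|\lambda(\epsilon)|\ge c\,\vartheta^{k/2}\epsilon_1^k.$$
Let $k$ be the least integer with $\epsilon_1^k\le1/(\sqrt N\log N)$. The mixtures are then at distance $o(1)$, while $|\lambda(\epsilon)|\ge n^{-1/2+2\delta}$ for some $\delta>0$.

For typical $v$, $\mathcal U_v$ is within $\tilde O(N^{-1/2})$ of the isometry $\mathcal U_vQ_v^{-1/2}$. So the transition matrix of the plus model is
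$$\rho I+\mathcal U_v(A_\epsilon-\rho I)\,\mathcal U_v^\top+\tilde O(N^{-1/2}).$$
The minus model has the same form, with $U_k$ negated. The hidden coordinates of $\mathcal U_v^\top\ell$ are $\tilde O(N^{-1/2})$, and $U_k^\top\ell=0$. Hence (22) holds with $b_\star=0$ and $\lambda_0=\|u\|\lambda(\epsilon)$. ∎
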